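# Learning from Aggregated QoE: The Price of Not Knowing How Users Rate a Session

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application that switches among $M$ deep neural networks (DNNs) over the $K$ segments of a session receives at most one quality-of-experience (QoE) rating, and pays to solicit it. The user may form this rating from the average segment, the worst one, or any other monotone rule. The best DNN for a segment is the same under all such rules. We ask which rules permit efficient learning, and whether the learner needs to know the rule. Both answers involve one index $\kappa$ of the rule, the largest squared advantage of the best configuration over a random one, measured in standard deviations. If the rule is known, about $\kappa/\varepsilon^2$ ratings give per-session regret $\varepsilon$, and regret plus solicitation cost over $T$ sessions is about $\kappa^{1/3}T^{2/3}$. The latter is optimal for every scale-free rule. If the rule is unknown, the number of ratings is squared. About $(\kappa/\varepsilon^2)^2$ ratings suffice and can be necessary, and $T^{2/3}$ becomes $T^{4/5}$. These statements hide factors polynomial in $K$, $M$ and the log-size of the predictor class. For submodular rules, not knowing the rule costs essentially nothing.

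## I. Introduction

The DNN that best serves a user depends on the device, the surroundings and the user's preferences. Bai, Chen, Ren and Xu [1] formulate this choice as a contextual bandit problem, called on-thing inference customization. They measure performance by *m-regret*, the QoE lost plus the cost of soliciting ratings, and state an $O(T^{2/3})$ bound for sessions that use a single DNN.

In a long session the context changes, several DNNs are used, and one rating covers them all. For such *aggregated QoE*, [1] splits the rating into individual QoEs on the premise that it is their average. The method is then tested on two kinds of simulated users, one who averages and one who favors recent segments. No regret guarantee is given for either. This paper studies what the user's way of aggregating does to the learning problem.

### A. Motivations

*1) Users aggregate in different ways.* Retrospective judgments are often dominated by the most intense moment and the last one [2]. Video quality models use means, recency weights and low percentiles [3]. A developer cannot observe which rule a user follows.

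*2) The target does not depend on the rule.* If a better segment never lowers the rating, then using the best DNN in each segment is optimal. One might hope to learn these DNNs without learning the rule, which is an arbitrary monotone function of $K$ variables.

### B. Challenges and Contributions

The **first** challenge is that a session has $M^K$ configurations, and a nonlinear rule may make individual QoEs impossible to recover. The **second** is that each DNN must be selected before the later contexts of the session are seen. The **third** is that the monotone rules are too numerous to estimate. Our contributions are as follows.

1) We introduce the *aggregation index* $\kappa$. It gives an upper bound on m-regret for every known monotone rule (Theorem 1). For every scale-free rule it determines the minimax m-regret up to a polynomial in $K$ and $M$ (Theorem 2).

2) We give an algorithm for unknown, time-varying rules that uses about the square of the number of ratings (Theorem 3). The square is necessary in both $\kappa$ and $1/\varepsilon$, even for one fixed continuous rule (Theorem 4). Among guarantees polynomial in the other parameters, the best exponents of $T$ are $3/4$ for learning regret and $4/5$ for m-regret.

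3) For unknown, time-varying submodular rules, we obtain the minimax rate of a known uniform average, up to a factor $\sqrt{\ln M}$ (Theorem 5). This covers both rules tested in [1].

Section II reviews earlier work. Section III treats known rules, Section IV unknown rules, and Section V rules with diminishing returns. Section VI concludes, and the appendices contain the proofs.

## II. Related Works

**Additive aggregated feedback.** For a known average and $N$ candidate predictors, the rating is linear in a $KM$-dimensional action. Regret $\tilde O(\sqrt{KMT\ln N})$ then follows from [4]; see also [5]. Lower bounds for additive rewards appear in [6]. For a general rule, EXP4 [7] gives $O(\sqrt{M^KT\ln N})$. Theorem 1 replaces $M^K$ by $\kappa$, up to polynomial factors.

**Nonlinear aggregation.** Three works are closest to ours. Agarwal et al. [8] obtain $T^{2/3}$ regret for top-$K$ selection without contexts, under a symmetric, strictly increasing reward with two-sided Lipschitz conditions. Chen, Han and Wang [9] classify known functions of a sum of adversarial rewards by their polynomial degree. Ren and Xie [10] study offline reinforcement learning with a known rule. They prove an exponential lower bound for the product rule, and an upper bound through coefficients that measure how well per-step rewards can be recovered. Our bounds need no such recovery, Theorem 2 applies to each scale-free rule separately, and Theorems 3 and 4 determine the cost of an unknown rule. Submodular contextual bandits [11] concern approximate regret with a known class of set functions, and single-index bandits [12] concern an unknown function of one linear score.

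**Costly feedback and techniques.** The $T^{2/3}$ rate for paid observations is familiar [13], and random solicitation comes from label-efficient prediction [14]. We use Zhang's optimistic posterior [15], paired with a separate exploration distribution as in [16]. Our scores build on the slate estimator of [17], and the random clauses in Theorem 4 are inspired by Talagrand [18]. The standard inequalities used below can be found in [19].

## III. Learning with a Known Aggregation Rule

### A. System Overview

There are $T\ge2$ sessions of $K$ segments and $M\ge2$ DNNs. The contexts $x_t^1,\dots,x_t^K$ of session $t$ may depend on earlier sessions, but are fixed before session $t$ begins. They are revealed one at a time, and the learner selects $m_t^k\in[M]$ on seeing $x_t^k$.

A *predictor* $f$ assigns a QoE $f(x,m)\in[0,1]$ to each context and DNN. The user's predictor $f^*$ lies in a known class $\mathcal F$ of size at most $N$, where $N\geq2$. A *rule* is a coordinatewise nondecreasing function $g:[0,1]^K\to[0,1]$. For $\mathbf m\in[M]^K$, put
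$$G_{t,f}(\mathbf m)=g\big(f(x_t^1,m^1),\dots,f(x_t^K,m^K)\big),\qquad G_t=G_{t,f^*}.$$
At the end of a session the learner may pay $\lambda\ge0$ for a rating $r_t\in[0,1]$, whose conditional mean is $G_t(\mathbf m_t)$. Let $S_t$ indicate a solicitation and let $n_T=\sum_tS_t$. The learning regret and the m-regret are
$$R_T=\mathbb E\sum_{t=1}^T\big[\max G_t-G_t(\mathbf m_t)\big],\qquad \tilde R_T=R_T+\lambda\,\mathbb E n_T .$$
We abbreviate $\mathcal B(D)=\sqrt{DT}+(\lambda D)^{1/3}T^{2/3}$.

### B. The Aggregation Index

A *table* consists of $K$ lists, each with between $1$ and $M$ entries from $[0,1]$, repetitions allowed. Draw one entry from each list, uniformly and independently, and apply $g$. This gives a random variable $G$. Write $\operatorname{gap}(G)=\max G-\mathbb EG$.

**Definition 1.** The *aggregation index* $\kappa(g)$ is the least $\kappa\ge1$ such that every table satisfies
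$$\operatorname{gap}(G)^2\le\kappa\operatorname{Var}(G).\tag{1}$$

A rule is *scale-free* if $g(a\mathbf 1+bq)=a+b\,g(q)$ whenever $a,b\ge0$ and $a+b\le1$. For $\gamma\ge1$, it is *$\gamma$-diminishing* if
$$g(v)-g(u)\le\gamma\sum_k\big[g(v_k,u_{-k})-g(u)\big]\quad\text{for all }u\le v.\tag{2}$$
Submodular rules are $1$-diminishing. They include weighted averages, the maximum, and convex combinations of these.

**Proposition 1 (Examples).** *A $\gamma$-diminishing rule has $\kappa\le\gamma^2K(M-1)$. The following scale-free rules have the indices shown.*

| Rule | Index |
|---|---|
| Average with positive weights | $K(M-1)$ |
| $i$-th best segment | $M^i-1$ |
| (best + last)/2 | at most $K(M-1)$ |
| (worst + last)/2 | at least $M^{K-1}-1$ |
| $(1-\beta)\cdot$worst $+\ \beta\cdot$uniform average, $0<\beta\le1$ | at most $K^3M/\beta^2$ |

*Proof.* See Appendix A.

### C. Menu Exploration

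The learner keeps a distribution $Q$ on $\mathcal F$, initially uniform. We omit the session index when it is clear. Let $\pi_f^k$ be the best DNN for segment $k$ according to $f$, with ties broken by index. For each *level* $j\ge1$, define
$$p_k(m)=Q\{f:\pi_f^k=m\},\qquad w_j=2^{-j},\qquad A_k^j=\Big\{m:p_k(m)\ge\frac{w_j}{KM}\Big\}.$$
The *menu* $A_k^j$ is nonempty and can be computed as soon as $x^k$ appears.

**Algorithm 1 (Menu exploration).** The inputs are $\rho\in(0,1]$ and $\eta>0$. In each session:

1. Draw one level $J$ with $\mathbb P(J=j)=w_j$.
2. In segment $k$, draw $m^k$ uniformly from $A_k^J$, independently across segments.
3. Solicit a rating independently with probability $\rho$.
4. Multiply each $Q(f)$ by $\exp\big(\eta\max G_f-\tfrac12S\,(G_f(\mathbf m)-r)^2\big)$ and normalize.

Solicitations are random because the contexts could be aligned with any fixed schedule.

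Write $\mathbb E_j$ and $\operatorname{Var}_j$ for mean and variance under the uniform distribution on $\prod_kA_k^j$. The analysis rests on two properties of menus.

**Lemma 1 (Level assignment).** *There are numbers $c_j(f)\ge0$ with $\sum_jc_j(f)=1$ and $\mathbb E_Qc_j(f)=w_j$, such that $c_j(f)>0$ only if $\pi_f^k\in A_k^j$ for every $k$.*

**Lemma 2 (Variation implies disagreement).** *For every $H:[M]^K\to\mathbb R$ and every level $j$,*
$$w_j\operatorname{Var}_j(H)\le KM\;\mathbb E_Q\operatorname{Var}_j(G_f-H).$$

By (1), room for improvement forces the rating to vary across configurations. Lemma 2 uses monotonicity to turn this variation into prediction error, from which the learner gains information.

### D. Performance Guarantee

**Theorem 1 (Known rule).** *Let $L=\min\{\lceil\log_2T\rceil,12KM\}$ and $D=\kappa(g)KML$. With $\eta=\sqrt{\rho\ln N/(14DT)}$, Algorithm 1 satisfies*
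$$R_T\le1+8\sqrt{DT\ln N/\rho}.$$
*A suitable $\rho$ gives $\tilde R_T=O(\mathcal B(D\ln N))$.*

*Proof.* See Appendix B, which also proves the two lemmas.

**Theorem 2 (Lower bound for each rule).** *Let $g$ be scale-free, $N\ge M^K$, and $T\ge P:=\lfloor\ln N/(K\ln M)\rfloor$. Suppose a table has gap $\Delta>0$ and ratio $\kappa_0=\Delta^2/\operatorname{Var}(G)\ge1$. There are a class $\mathcal F$ and a context sequence such that every learner, even one that knows $g$, has*
$$\tilde R_T\ge c\min\{\Delta T,\ \mathcal B(\kappa_0P)\}$$
*for some $f^*\in\mathcal F$. Here $c>0$ is an absolute constant. A table with $\kappa_0\ge\max\{1,\kappa(g)/2\}$ always exists.*

*Proof.* See Appendix C.

For large $T$ the two bounds differ by a polynomial in $K$ and $M$. In particular, with $\lambda=1$, a family of known scale-free rules admits m-regret $\operatorname{poly}(K,M,\ln N)\,T^{2/3}$ if and only if its index is polynomial in $K$ and $M$.

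A user who reports the median or the worst segment can force linear regret for exponentially many sessions. The peak–end rule is easy when the peak is the best moment and exponentially hard when it is the worst.

## IV. Learning with an Unknown Aggregation Rule

The learner now knows only a bound $\kappa$ on the index. The rule $g_t$ may change between sessions in the same manner as the contexts.

### A. Scoring Predictors without the Rule

The functions $G_f$ can no longer be computed. We instead reward a predictor when ratings are correlated with following its advice. Fix $\varepsilon\in(0,1/2]$ and set
$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad\Gamma=\kappa/\varepsilon,\qquad\eta=\frac{\rho\varepsilon}{4L\Gamma^2K^2M^3}.$$
After the session, compute the numbers of Lemma 1, which do not involve the rule. Put $d_{jk}(m)=\mathbb E_Q[c_j(f)\mathbf 1\{\pi_f^k=m\}]$ and
$$\alpha_{jk}(f)=\mathbf 1\{\pi_f^k\in A_k^j\}\left(c_j(f)+\frac{w_j-d_{jk}(\pi_f^k)}{p_k(\pi_f^k)}\right).$$
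These weights give every DNN on a menu the same total mass $w_j$.

**Algorithm 2.** Follow steps 1–3 of Algorithm 1. Then multiply $Q(f)$ by $e^{\eta s(f)}$ and normalize, where
$$s(f)=\sum_{j>L}c_j(f)+\frac{Sr\,\mathbf 1\{J\le L\}}{\rho\, w_J}\Big[c_J(f)+\Gamma\sum_k\alpha_{Jk}(f)\big(|A_k^J|\,\mathbf 1\{m^k=\pi_f^k\}-1\big)\Big].$$

**Theorem 3 (Unknown rule).** *If $\kappa(g_t)\le\kappa$ for all $t$, Algorithm 2 satisfies*
$$R_T\le\frac94\varepsilon T+\frac{4L\kappa^2K^2M^3\ln N}{\rho\,\varepsilon^3}.$$
*With $D'=\kappa^2K^2M^3\lceil\log_2T\rceil\ln N$, suitable $\varepsilon$ and $\rho$ give*
$$\tilde R_T=O\big(D'^{1/4}T^{3/4}+(\lambda D')^{1/5}T^{4/5}\big).$$

*Proof.* See Appendix D.

The expected number of ratings is $\rho T$. For per-session regret $O(\varepsilon)$, Theorem 1 uses $\tilde O(\kappa KM/\varepsilon^2)\ln N$ ratings, whereas Theorem 3 uses $\tilde O(M(\kappa KM/\varepsilon^2)^2)\ln N$.

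### B. The Square Is Necessary

**Theorem 4 (Price of an unknown rule).** *Fix an integer $\nu\ge2$ and let $d$ be a sufficiently large even integer. Put $M=2$, $K=2d^3$, $N=2^{K/2}$ and $B=d^\nu$. Let $B^{-1/2}\le\varepsilon\le1$ and $T\le2^{K/2}$. There are a class $\mathcal F$ and a context sequence with the following property. For every learner, there are $f^*\in\mathcal F$ and one fixed continuous rule $g$ with $\kappa(g)\le10K^4\varepsilon^2B$ such that*
$$\frac{K^3R_T}{\varepsilon T}+\mathbb P(n_T>B^2)\ge\frac1{10}.\tag{3}$$

*Proof.* See Appendix E.

Since $K=2B^{3/\nu}$, polynomial factors in $K$ are an arbitrarily small power of $B$ when $\nu$ is large. Up to such factors, $B$ equals $\kappa/\varepsilon^2$, where $\kappa$ is the stated bound on the index, and $B$ ratings suffice if the rule is known. If it is unknown, (3) shows that a learner with at most $B^2/20$ expected ratings has $R_T\ge\varepsilon T/(20K^3)$.

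Now take $\nu$ even and $\varepsilon=B^{-1/2}$. Then (3) gives
$$R_T\ge\frac{T^{3/4}}{10K^3}\quad\text{for }T=B^2,\qquad\qquad\tilde R_T\ge\frac{T^{4/5}}{20K^3}\quad\text{for }T=B^{5/2},\ \lambda=1.$$
Thus no guarantee with a prefactor polynomial in $\kappa,K,M,\ln N$ improves either exponent in Theorem 3. The restriction on the prefactor matters, since EXP4 attains $\sqrt T$ with a prefactor exponential in $K$.

The construction satisfies (1) by lowering the rating on a random set of rare configurations. A learner who knows the rule can seek these out. For a learner who does not, they average into a function with much smaller variance.

## V. Rules with Diminishing Returns

Under (2), single-segment improvements account for the whole regret, and a simpler method suffices.

**Algorithm 3.** Draw $m^k\sim p_k$ independently across segments, and solicit with probability $\rho$. Multiply $Q(f)$ by $e^{\eta s(f)}$ and normalize, where $\eta=\sqrt{\rho\ln N/(KMT)}$ and
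$$s(f)=\frac{S(1-r)}{\rho}\sum_k\left(1-\frac{\mathbf 1\{m^k=\pi_f^k\}}{p_k(\pi_f^k)}\right).$$

**Theorem 5 (Diminishing returns).** *If every $g_t$ is $\gamma$-diminishing, Algorithm 3 has*
$$R_T\le2\gamma\sqrt{KMT\ln N/\rho}.$$
*For $\gamma=1$, a suitable $\rho$ gives $\tilde R_T=O(\mathcal B(KM\ln N))$. For $N\ge M^K$ and large $T$, even the known uniform average has minimax m-regret $\Omega(\mathcal B(KM\ln N/\ln M))$.*

*Proof.* See Appendix F.

The lower bound is of a standard kind [6] and is included for comparison. Algorithm 3 needs neither the rules nor $\gamma$.

## VI. Conclusion

The aggregation index measures how hard it is to learn from session ratings. Although the best DNNs do not depend on the user's rule, not knowing the rule squares the worst-case number of ratings. Diminishing returns remove this penalty.

Our results are statistical. The algorithms enumerate the predictor class, and the polynomial factors in $K$ and $M$ in Theorems 1–4 are not claimed to be optimal.

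## References

[1] Y. Bai, L. Chen, S. Ren, J. Xu, "Automated customization of on-thing inference for quality-of-experience enhancement," arXiv:2112.06918.

[2] D. Kahneman, B. Fredrickson, C. Schreiber, D. Redelmeier, "When more pain is preferred to less," *Psychological Science*, 1993.

[3] M. Seufert, M. Slanina, S. Egger, M. Kottkamp, "To pool or not to pool," QoMEX, 2013.

[4] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert, "Adapting to misspecification in contextual bandits," NeurIPS, 2020.

[5] H. Qin, C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," arXiv:2607.13686.

[6] A. Cohen, T. Hazan, T. Koren, "Tight bounds for bandit combinatorial optimization," COLT, 2017.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[8] M. Agarwal, V. Aggarwal, C. Quinn, A. Umrawal, "Stochastic top-$K$ subset bandits with linear space and non-linear feedback," arXiv:1811.11925.

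[9] X. Chen, Y. Han, Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," arXiv:2101.01301.

[10] X. Ren, T. Xie, "When does trajectory-level supervision permit efficient offline reinforcement learning?" arXiv:2606.18531.

[11] D. P. Foster, A. Rakhlin, "On submodular contextual bandits," arXiv:2112.02165.

[12] Y. Kang et al., "Single index bandits: Generalized linear contextual bandits with unknown reward functions," arXiv:2506.12751.

[13] A. Tucker, C. Biddulph, C. Wang, T. Joachims, "Bandits with costly reward observations," UAI, 2023.

[14] N. Cesa-Bianchi, G. Lugosi, G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[15] T. Zhang, "Feel-good Thompson sampling for contextual bandits and reinforcement learning," *SIAM J. Math. Data Sci.*, 2022.

[16] D. J. Foster, N. Golowich, J. Qian, A. Rakhlin, A. Sekhari, "Model-free reinforcement learning with the decision-estimation coefficient," NeurIPS, 2023.

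[17] A. Swaminathan et al., "Off-policy evaluation for slate recommendation," NeurIPS, 2017.

[18] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, 1996.

[19] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

## Appendix A: Proof of Proposition 1

If a random variable attains its maximum with probability at least $p$, Cantelli's inequality gives
$$\operatorname{gap}^2\le(1/p-1)\operatorname{Var}.\tag{4}$$
For a table, let $G_k$ be the conditional mean of $G$ given the $k$-th draw, and let $I_k=\operatorname{gap}(G_k)$. By monotonicity, $I_k$ is the expected gain from replacing that draw by the largest entry of its list.

Taking expectations in (2) gives $\operatorname{gap}(G)\le\gamma\sum_kI_k$. By (4), $I_k^2\le(M-1)\operatorname{Var}(G_k)$, and orthogonality gives $\sum_k\operatorname{Var}(G_k)\le\operatorname{Var}(G)$. Cauchy–Schwarz proves the first claim.

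This yields the upper bounds in rows 1, 3 and 5. In row 5 we may take $\gamma=K/\beta$, because the left side of (2) is at most $\sum_k(v_k-u_k)$ and the $k$-th bracket is at least $\beta(v_k-u_k)/K$.

For weights $\omega_k$ and $c=\min_k\omega_k$, the lists $(c/\omega_k,0,\dots,0)$ make $G/c$ binomial with parameters $K$ and $1/M$. Its ratio is $K(M-1)$.

For the $i$-th best segment, the maximum is attained once $i$ particular draws are best, so (4) gives $\kappa\le M^i-1$. Equality holds with $i$ lists $(1,0,\dots,0)$ and all other lists $(0)$. For row 4, use $K-1$ such lists and the last list $(1)$. ∎

## Appendix B: Proof of Theorem 1

*Proof of Lemma 1.* Menus grow with $j$. Let $\ell(f)$ be the first level whose menus contain all the $\pi_f^k$. A union bound gives $Q\{\ell>j\}\le2^{-j}$.

Partition $[0,1)$ into intervals of lengths $Q(f)$, in order of increasing $\ell(f)$. Let $c_j(f)$ be the fraction of the interval of $f$ that lies in $[1-2^{1-j},1-2^{-j})$. Both identities follow. If $\ell(f)>j$, the interval of $f$ lies in $[1-2^{-j},1)$, so $c_j(f)=0$. ∎

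*Proof of Lemma 2.* Fix $k$ and $m^1,\dots,m^{k-1}$, and write $A=A_k^j$. Let $h(m)$ and $e_f(m)$ be the conditional means of $H$ and $G_f-H$ given this prefix and $m^k=m$.

If $\pi_f^k=m\in A$, monotonicity shows that $m$ maximizes $h+e_f$. Hence
$$\sum_{m'\in A}(h(m')-h(m))_+^2\le\sum_{m'\in A}(e_f(m)-e_f(m'))^2\le|A|^2\operatorname{Var}_A(e_f).$$
Average over $f\sim Q$. Each $m\in A$ occurs with probability at least $w_j/(KM)$, and
$$\sum_{m,m'\in A}(h(m')-h(m))_+^2=|A|^2\operatorname{Var}_A(h).$$
Therefore $w_j\operatorname{Var}_A(h)\le KM\,\mathbb E_Q\operatorname{Var}_A(e_f)$. Average over the prefix and sum over $k$. The martingale decomposition of variance gives the lemma. ∎

*One session.* Condition on the past and on the session's contexts. Write $G=G_{f^*}$ and put
$$\|H\|_j^2=\mathbb E_jH^2,\qquad\sigma_j^2=\mathbb E_Q\|G_f-G\|_j^2,\qquad\sigma^2=\sum_jw_j\sigma_j^2.$$
If $c_j(f)>0$, the level-$j$ menus contain a maximizer of $G_f$. Applying (1) to those menus gives
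$$\begin{aligned}\max G_f-\mathbb E_jG&\le\sqrt{\kappa\operatorname{Var}_jG_f}+\|G_f-G\|_j\\&\le2\sqrt\kappa\,\|G_f-G\|_j+\sqrt{\kappa\operatorname{Var}_jG}.\end{aligned}$$
Since $\mathbb E_Qc_j^2\le w_j$, Cauchy–Schwarz and Lemma 2 yield
$$\mathbb E_Q\big[c_j(f)(\max G_f-\mathbb E_jG)\big]\le3\sqrt{\kappa KMw_j}\,\sigma_j.\tag{5}$$
We sum (5) over $j$.

- If $L=\lceil\log_2T\rceil$, the left sides for $j>L$ total at most $1/T$, and $\sum_{j\le L}\sqrt{w_j}\sigma_j\le\sqrt L\,\sigma$.
- If $L=12KM$, group consecutive levels that have identical menus. There are at most $KM$ groups. Within a group, $\sum\sqrt{w_j}$ is at most $\sqrt{12}$ times its first term. Hence $\sum_{j\geq 1}\sqrt{w_j}\sigma_j\le\sqrt L\,\sigma$.

In both cases,
$$\mathbb E_Q\max G_f-\mathbb EG(\mathbf m)\le\frac1T+3\sqrt D\,\sigma\le\frac1T+\frac{\rho\sigma^2}{6\eta}+\frac{27D\eta}{2\rho}.\tag{6}$$

*The posterior.* This step follows [15]. Let $u_f=\max G_f-\max G$, $\delta_f=G_f(\mathbf m)-G(\mathbf m)$, and
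$$z_f=(G_f(\mathbf m)-r)^2-(G(\mathbf m)-r)^2=\delta_f^2-2\delta_f(r-G(\mathbf m)).$$
The final weight of $f^*$ is at most one, so
$$\sum_t\ln\mathbb E_{Q_t}e^{\eta u_f-Sz_f/2}\ge-\ln N.$$
By Cauchy–Schwarz, each term is at most $\frac12\ln\mathbb E_Qe^{2\eta u_f}+\frac12\ln\mathbb E_Qe^{-Sz_f}$.

Hoeffding's lemma bounds the first part by $\eta\mathbb E_Qu_f+\eta^2/4$. It also gives $\mathbb E[e^{-z_f}\mid\mathbf m]\le e^{-\delta_f^2/2}\le1-\delta_f^2/3$. By Jensen's inequality, the second part has expectation at most $-\rho\sigma^2/6$. Therefore
$$\mathbb E\sum_t\Big[-\mathbb E_{Q_t}u_f+\frac{\rho\sigma^2}{6\eta}\Big]\le\frac{\ln N}\eta+\frac{\eta T}4.$$
The regret of a session is $-\mathbb E_Qu_f$ plus the left side of (6). Thus
$$R_T\le1+\frac{\ln N}{\eta}+\frac{14D\eta T}{\rho},$$
which gives the first bound. For the m-regret, add $\lambda\rho T$ and take $\rho=\min\{1,(D\ln N/(\lambda^2T))^{1/3}\}$. ∎

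## Appendix C: Proof of Theorem 2

All our lower bounds use the following change of measure.

**Lemma 3.** *Fix the contexts and let $\xi$ be a hidden random parameter. Suppose ratings are Bernoulli with means $G_{t,\xi}(\mathbf m)\in[1/4,3/4]$. Suppose that functions $G_t^0$ with values in $[0,1]$ and sets $E_\xi$ satisfy, for all $t$ and $\mathbf m$,*
$$\mathbb E_\xi\big(G_{t,\xi}(\mathbf m)-G_t^0(\mathbf m)\big)^2\le v,\qquad\mathbb P_\xi(\mathbf m\in E_\xi)\ge1/5.$$
*Then for every learner and every $t$,*
$$\mathbb P(\mathbf m_t\in E_\xi)+\mathbb P\big(n_T>1/(300v)\big)\ge1/10.$$

*Proof.* Modify the learner so that it stops soliciting after $\lfloor1/(300v)\rfloor$ ratings. The modified learner agrees with the original unless $n_T>1/(300v)$.

Let $\mathbb P_1$ be the joint law of $\xi$ and its history. Let $\mathbb P_0$ be the same law when ratings have means $G_t^0$. Under $\mathbb P_0$ the history is independent of $\xi$, so $\mathbb P_0(\mathbf m_t\in E_\xi)\ge1/5$.

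For Bernoulli laws with $b\in[1/4,3/4]$ we have $\operatorname{KL}(a\|b)\le\frac{16}3(a-b)^2$. The chain rule and the same independence give $\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le16/900$. By Pinsker's inequality, the total variation distance is less than $1/10$. ∎

Divide the sessions into $P$ phases of length $T'=\lfloor T/P\rfloor$, ignoring any remainder. Each phase has its own $K$ contexts, repeated in every session, and its own independent hidden parameter. Earlier phases then amount to internal randomness of the learner, so we may bound each phase separately.

For $0<\delta\le\Delta/2$, replace every entry $q$ of the table by $1/4+\delta q/\Delta$. Since $g$ is scale-free, the new table has values in $[1/4,3/4]$, gap $\delta$ and variance $v=\delta^2/\kappa_0$. Call its mean $\mu$.

If list $k$ has length $l_k$, let $\xi_k$ be uniform modulo $l_k$, independently over $k$. Give DNN $m$ the entry with index $m+\xi_k$ modulo $l_k$. Every entry is available, and there are at most $M^{KP}\le N$ predictors in total. For fixed $\mathbf m$, the variable $G_\xi(\mathbf m)$ has the distribution of the table.

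Take $G^0=\mu$ and $E_\xi=\{\mathbf m:G_\xi(\mathbf m)\le\mu+\delta/2\}$. Cantelli's inequality gives $\mathbb P_\xi(\mathbf m\notin E_\xi)\le4/(4+\kappa_0)\le4/5$. By Lemma 3, the m-regret of a phase is at least
$$\min\Big\{\frac{\delta T'}{40},\ \frac{\lambda\kappa_0}{6000\,\delta^2}\Big\}.$$
It is also at least $\delta T'/40$ whenever $T'\le\kappa_0/(300\delta^2)$. Choose
$$\delta=\min\Big\{\frac\Delta2,\ \max\Big\{\sqrt{\frac{\kappa_0}{300T'}},\ \Big(\frac{\lambda\kappa_0}{T'}\Big)^{1/3}\Big\}\Big\}.$$
Each phase then contributes at least $\delta T'/6000$. Summing over phases and using $PT'\ge T/2$ proves the bound.

Finally, $g(\mathbf 0)\ne g(\mathbf 1)$, so $g$ changes along some edge of the Boolean cube. That edge is a table of ratio $1$. The last assertion follows from this and Definition 1. ∎

## Appendix D: Proof of Theorem 3

We use the standard exponential-weights inequality [7]. If $\eta s_t(f)\le1$ for all $t$ and $f$, then
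$$\sum_t\big[s_t(f^*)-\mathbb E_{Q_t}s_t\big]\le\frac{\ln N}\eta+\eta\sum_t\mathbb E_{Q_t}s_t^2.\tag{7}$$

*A first-order bound.* For any table, let $G^{(k)}$ be the value obtained when the $k$-th draw is replaced by its largest entry. Since $0\le G^{(k)}-G\le1$, the Efron–Stein inequality gives
$$\operatorname{Var}G\le\sum_k\mathbb E(G^{(k)}-G)^2\le\sum_kI_k,$$
with $I_k$ as in Appendix A. By (1),
$$\operatorname{gap}(G)\le\sqrt{\kappa\sum\nolimits_kI_k}\le\Gamma\sum_kI_k+\frac\varepsilon4.\tag{8}$$

*The weights.* Fix a session. Since $d_{jk}\le w_j$, and $p_k\ge w_j/(KM)$ on the menu, we have $0\le\alpha_{jk}\le2KM$. Lemma 1 gives $\alpha_{jk}\ge c_j$. By construction,
$$\mathbb E_Q\big[\alpha_{jk}(f)\mathbf 1\{\pi_f^k=m\}\big]=w_j\qquad(m\in A_k^j).\tag{9}$$
In particular, $\mathbb E_Q\alpha_{jk}^2\le2KM^2w_j$.

*Means.* By (9), the sum over $k$ in $s(f)$ has $Q$-average zero. Thus $\mathbb E_Qs=2^{-L}+Sr\mathbf 1\{J\le L\}/\rho$, whose expectation is at most $\varepsilon+\mathbb EG(\mathbf m)$.

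If $\pi_{f^*}^k\in A_k^j$, put $I_{jk}=\mathbb E_j[G\mid m^k=\pi_{f^*}^k]-\mathbb E_jG$, which is nonnegative. Otherwise put $I_{jk}=0$. Then
$$\mathbb Es(f^*)=\sum_{j>L}c_j(f^*)+\sum_{j\le L}\Big[c_j(f^*)\,\mathbb E_jG+\Gamma\sum_k\alpha_{jk}(f^*)I_{jk}\Big]\ge\max G-\frac\varepsilon4.$$
The inequality uses $\alpha_{jk}\ge c_j$, the bound $\max G\le1$, and (8) at each level with $c_j(f^*)>0$. Hence the session's regret is at most $\mathbb E[s(f^*)-\mathbb E_Qs]+5\varepsilon/4$.

*Range.* Since $2^L\le2/\varepsilon$ and $\Gamma\geq1$,
$$s(f)\le1+\frac{2^L}\rho\big(1+2\Gamma K^2M(M-1)\big)\le\frac{4\Gamma K^2M^2}{\rho\varepsilon}\le\frac1\eta.$$

*Second moment.* Given $J=j$, consider the variables $|A_k^j|\mathbf 1\{m^k=\pi_f^k\}-1$ with $\pi_f^k\in A_k^j$. They are independent and centered, with variance at most $M-1$. Using $r^2\le1$ and $(a+b)^2\le2a^2+2b^2$,
$$\begin{aligned}\mathbb E\,\mathbb E_Qs^2&\le1+\sum_{j\le L}\frac2{\rho w_j}\,\mathbb E_Q\Big[c_j^2+\Gamma^2(M-1)\sum_k\alpha_{jk}^2\Big]\\&\le1+\frac{2L}\rho\big(1+2\Gamma^2K^2M^2(M-1)\big)\le\frac{4L\Gamma^2K^2M^3}\rho=\frac\varepsilon\eta.\end{aligned}$$
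Now (7) gives $R_T\le\frac94\varepsilon T+\ln N/\eta$, which is the first claim.

For the second, take $\rho=\min\{1,(D'/(\lambda^4T))^{1/5}\}$ and $\varepsilon=(D'/(\rho T))^{1/4}$. Then $L\le\lceil\log_2T\rceil$, so $R_T\le7\varepsilon T$. If this $\varepsilon$ exceeds $1/2$, the same inequality holds for any learner. Adding $\lambda\rho T$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Put $n=d^3$, $b=d^2$, $\Lambda=\ln^2n$ and $\kappa_0=\varepsilon^2B\ge1$. All estimates hold for $d$ large in terms of $\nu$.

**Step 1: A random monotone function.** For $a\in\{0,1\}^n$, let $|a|$ be its number of ones and let $h(a)=|a|-n/2$. For each $1\le i\le d$, select every tuple in $[n]^i$ independently with probability $(2/n)^i/B$. Selected tuples are called *clauses*. A point *violates* a clause if it is zero at all of the clause's entries.

Let $Z(a)$ count the violated clauses. For $h(a)\ge-b$,
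$$\mathbb EZ(a)=\frac1B\sum_{i=1}^d\Big(1-\frac{2h(a)}n\Big)^i\le\frac{8d}B\le1.\tag{10}$$
Define
$$W(a)=\min\{h(a)+b,0\}-\min\{Z(a),n\},\qquad\psi(x)=\varepsilon\Big(\frac{(x+2b)_+}n\Big)^\nu,$$
and let $\Phi(a)=W(a)+\psi(h(a))$. Both summands are nondecreasing, $W$ is integer-valued, and $-3n/2\le\Phi\le1$.

Consider a subcube $C$, obtained by fixing some coordinates and leaving $w\ge1$ coordinates free. Let $x$ be the mean of $h$ on $C$, and put $y=x+2b$. The distribution of $h$ on $C$ is symmetric about $x$. Let $\theta(C)$ be the fraction of points of $C$ at which raising some free coordinate increases $W$.

**Step 2: Two properties.** With probability at least $1/2$, both of the following hold.

- (P1) $Z(a)\le n$ whenever $h(a)\ge-b$.
- (P2) $\theta(C)\ge1/(250nB)$ whenever $x\ge-b$ and $w>\Lambda y$.

By (10) and independence, (P1) fails at a given point with probability at most $(\mathbb EZ)^n/n!\le1/n!$. It therefore fails somewhere with probability at most $2^n/n!$.

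For (P2), fix such a subcube, so that $b\le y<n/\Lambda$. Put $i=\lceil n/y\rceil\le d$ and $\zeta=\lceil\log_2(n^2B)\rceil=O(\ln n)$. Call a tuple *wide* if it has length $i$ and contains at least $\zeta$ distinct free coordinates. By symmetry and Hoeffding's inequality, the set
$$C'=\{a\in C:x\le h(a)\le x+b\}$$
contains at least a third of $C$.

Each $a\in C'$ has at least $w/2-b\ge w/4$ free zeros. Draw $i$ zeros of $a$ uniformly and independently. Until $\zeta$ distinct free coordinates have appeared, each draw gives a new one with probability at least $(w/4-\zeta)/n\ge w/(8n)$. A binomial variable with parameters $i$ and $w/(8n)$ has mean at least $\Lambda/8$, and $\Lambda/\zeta\to\infty$. By Chebyshev's inequality, the drawn tuple is wide with probability at least $1/2$.

The expected number of wide clauses violated by $a$ is therefore at least
$$\frac1{2B}\Big(1-\frac{2y}n\Big)^i\ge\frac{e^{-3}}{2B}.$$
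Let $X$ be the sum of these numbers of violated wide clauses over $a\in C'$, divided by $|C|$. Then $\mathbb EX\ge1/(125B)$.

Each wide tuple is violated by at most a fraction $2^{-\zeta}$ of $C$. Thus $X$ is a sum of independent variables in $[0,2^{-\zeta}]$, and the Chernoff bound gives
$$\mathbb P\Big(X<\frac1{250B}\Big)\le e^{-2^\zeta\mathbb EX/8}\le e^{-n^2/1000}.$$
We take a union bound over the at most $3^n$ subcubes.

Under (P1), each point of $C'$ violates at most $n$ clauses. Hence the points of $C'$ that violate a wide clause form at least a fraction $1/(250nB)$ of $C$. At such a point, raising a free coordinate of that clause increases $W$. This proves the claim.

**Step 3: The gap on every subcube.** Assume (P1) and (P2). We show that
$$\operatorname{gap}_C(\Phi)^2\le36n^3\kappa_0\operatorname{Var}_C(\Phi).\tag{11}$$
Let $\partial_k$ denote the difference along coordinate $k$, and put $\mathcal E=\max_{k\text{ free}}\mathbb E_C(\partial_k\Phi)^2$. Then $\operatorname{Var}_C\Phi\ge\mathcal E/4$. Every positive increment of $W$ is at least $1$, so $\theta=\theta(C)\le n\mathcal E$.

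Consider a point not counted by $\theta$, other than the top point of $C$. It has a free zero, so $h\ge-b$ there. By (P1), none of its violated clauses contains a free coordinate. Its value of $W$ therefore equals the value at the top of $C$. It follows that $\operatorname{gap}_C(W)\le2n\theta$, and
$$\operatorname{gap}_C(W)^2\le4n^2\theta\le4n^3\mathcal E.$$

For $\psi\circ h$ there are three cases.

- If $x<-b$, at least half of the points have $h\le x$. All of them are counted by $\theta$, so $\operatorname{gap}_C(\psi\circ h)^2\le1\le2n\mathcal E$.
- If $x\ge-b$ and $w>\Lambda y$, then (P2) gives $\operatorname{gap}_C(\psi\circ h)^2\le\varepsilon^2\le250n^2\kappa_0\mathcal E$.
- If $x\ge-b$ and $w\le\Lambda y$, the gap is at most $\psi(x+w/2)\le\Lambda^\nu\psi(x)$. For a free $k$, symmetry and convexity show that, with probability at least $1/2$,
$$\partial_k(\psi\circ h)\ge\psi(x+\tfrac12)-\psi(x)\ge\frac{\nu\psi(x)}{2y}\ge\frac{\psi(x)}{2n}.$$
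Thus $\operatorname{gap}_C(\psi\circ h)^2\le8n^2\Lambda^{2\nu}\mathcal E$.

In each case the squared gap is at most $n^3\kappa_0\mathcal E$. Adding the two gaps gives $\operatorname{gap}_C(\Phi)^2\le9n^3\kappa_0\mathcal E$, which proves (11).

**Step 4: One fixed continuous rule.** For each $u\in\{0,1\}^n$, take an independent copy $\Phi_u$ of $\Phi$, conditioned on (P1) and (P2). On $K=2n$ bits, define
$$\Psi(a,u)=\Phi_u(a)+4n|u|.$$
Raising a bit of $u$ increases $\Psi$ by at least $2n$, so $\Psi$ is monotone. Also $|\Psi|\le5n^2$. On a subcube with a free bit of $u$, the variance is at least $n^2$ and the gap is at most $5n^2$. Hence $\Psi$ satisfies (11) on every subcube.

Extend $\Psi$ by its level sets:
$$g(q)=\frac12+\frac1{20n^2}\int_0^1\Psi\big(\mathbf 1\{q_1>z\},\dots,\mathbf 1\{q_K>z\}\big)\,dz.$$
This rule is continuous and nondecreasing, with values in $[1/4,3/4]$.

Since $M=2$, a draw from a table is determined by fair bits that choose between the smaller and larger entries. The entries divide $[0,1]$ into at most $2K+1$ intervals. Up to a constant, $G$ is therefore a sum of at most $2K+1$ functions, each a nonnegative multiple of a restriction of $\Psi$ to a subcube.

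These functions are all nondecreasing in the same bits. Their gaps add, and their covariances are nonnegative by Harris's inequality. Cauchy–Schwarz gives
$$\kappa(g)\le(2K+1)\cdot36n^3\kappa_0\le10K^4\kappa_0.$$

**Step 5: The learning problem.** Label the DNNs $0$ and $1$, and let $\xi$ be uniform on $\{0,1\}^n$. In segment $k\le n$, the context is $k$ and $f_\xi(k,m)=\mathbf 1\{m=\xi_k\}$. Two further contexts give QoE $0$ and $1$, respectively, for both DNNs and all predictors. The last $n$ segments of session $t$ use these two contexts to spell out a vector $u_t$. Since $T\le2^n$, the vectors $u_t$ can be chosen distinct.

Draw $g$ as in Step 4, independently of $\xi$. The copy $\Phi_{u_t}$ is independent of $\xi$ and of everything the learner has seen before rating $t$. Thus $\xi$ and the history have the same joint law as they would under Bernoulli ratings with means
$$G_t^0+\frac{\bar\Phi(a)}{20n^2},\qquad G_t^0=\frac12+\frac{4n|u_t|}{20n^2},$$
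where $\bar\Phi=\mathbb E\Phi_u$ and $a_k=\mathbf 1\{m^k=\xi_k\}$. For fixed $\mathbf m$, the vector $a$ is uniform.

Conditioning on (P1) and (P2) at most doubles the bound (10). For $|h(a)|\le b$ we therefore have
$$|\bar\Phi(a)|\le\frac{16d+3^\nu}B\le\frac{17d}B.$$
Moreover, $\mathbb P(|h(a)|>b)\le2e^{-2d}$ and $|\bar\Phi|\le2n$ everywhere. Consequently
$$\mathbb E\Big(\frac{\bar\Phi(a)}{20n^2}\Big)^2\le\frac{289d^2/B^2+8n^2e^{-2d}}{400n^4}\le\frac1{300B^2}.$$

Apply Lemma 3 with $v=1/(300B^2)$ and $E_\xi=\{\mathbf m:h(a)\le0\}$, which has probability at least $1/2$ for each $\mathbf m$. For every realization of $g$, a configuration in $E_\xi$ loses at least
$$\frac{\psi(n/2)-\psi(0)}{20n^2}\ge\frac{\varepsilon\,(2^{-\nu}-(2/d)^\nu)}{20n^2}\ge\frac\varepsilon{K^3}.$$
Averaging Lemma 3 over $t$ proves (3) on average over $(\xi,g)$. Some pair therefore satisfies it. ∎

## Appendix F: Proof of Theorem 5

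If $\eta>\rho/K$, the claimed upper bound exceeds $T$. Otherwise $\eta s(f)\le\eta K/\rho\le1$, and (7) applies.

Each summand of $s(f)$ has $Q$-average zero, so $\mathbb E_Qs=0$. For fixed $f$, the summands are independent and centered, with variances $1/p_k(\pi_f^k)-1$. Hence $\mathbb E\,\mathbb E_Qs^2\le KM/\rho$. By (2),
$$\mathbb Es(f^*)=\sum_k\big(\mathbb E[G\mid m^k=\pi_{f^*}^k]-\mathbb EG\big)\ge\frac{\max G-\mathbb EG}\gamma.$$
Thus $R_T\le\gamma(\ln N/\eta+\eta KMT/\rho)$, as claimed. The m-regret bound follows with $\rho=\min\{1,(KM\ln N/(\lambda^2T))^{1/3}\}$.

For the lower bound, use the phases of Appendix C. Let $\xi$ be uniform on $[M]^K$, and let $f_\xi(k,m)=\frac12+\delta\mathbf 1\{m=\xi_k\}$ with $\delta\le1/4$. Fix $k$ and condition on the other coordinates of $\xi$. Apply Lemma 3 with $E_\xi=\{m^k\ne\xi_k\}$ and $v=\delta^2/(K^2M)$, taking $G^0$ to be the mean rating without the bonus of segment $k$.

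Average over the other coordinates and over $k$. A phase then has m-regret at least
$$\min\Big\{\frac{\delta T'}{20},\ \frac{\lambda K^2M}{6000\,\delta^2}\Big\},$$
and at least $\delta T'/20$ if $T'\le K^2M/(300\delta^2)$. Choosing $\delta$ as in Appendix C, with $\kappa_0=K^2M$ and $\Delta=1/2$, gives $\Omega(\mathcal B(K^2MP))$ for large $T$. Finally, $K^2MP\ge KM\ln N/(2\ln M)$. ∎
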